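# The cost of trajectory-based adaptation for piecewise deterministic Monte Carlo on Gaussian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive versions of the Zig-Zag sampler (ZZS) and the Bouncy Particle sampler (BPS) learn a linear preconditioner from their own past. We determine how many events the best adaptation rule needs, among all rules that see the target only through the trajectory. The target is a centred Gaussian in large dimension $d$ whose covariance has eigenvalues in $[1,\kappa]$. For the ZZS started at the mode or in stationarity, with $\kappa\ge4$, the answer is of order $d^2\log\kappa$. Given a small multiple of this budget, every rule fails on some target, with overwhelming probability, even to reduce the condition number to $\sqrt\kappa$. The order is attained by a pilot phase that may reset the velocity. If $\kappa\ge d$ and the initial distance from the mode is a large fixed power of $\kappa$, the order drops to $d^2$. For the BPS, $d$ reflections always suffice, and $d-O(\sqrt d)$ are needed from the mode once $\kappa$ exceeds a large multiple of $d^2$.

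*MSC:* 65C05, 60J25. *Keywords:* adaptive Monte Carlo, zig-zag sampler, bouncy particle sampler, preconditioning, lower bounds.

## 1. Introduction

Piecewise deterministic Monte Carlo (PDMC) algorithms explore a target distribution along deterministic paths and change velocity at random events. The standard examples are the Zig-Zag sampler (ZZS) [3] and the Bouncy Particle sampler (BPS) [6]. Every event requires a derivative of the log-density, so the number of events is the usual measure of cost.

This cost is increasingly well understood when the tuning parameters are fixed. Explicit convergence rates are given in [18], and [17] contains lower bounds for the ZZS on Gaussian targets that hold for every refreshment rate. A lower bound of order $\sqrt d$ events per effective sample for a broad class of samplers appears in [9]. Anisotropy is expensive: on a generically oriented Gaussian with length scales $1$ and $\epsilon$, the ZZS needs order $\epsilon^{-2}$ events and the BPS order $\epsilon^{-1}$ [4].

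Bertazzi and Bierkens [2] proposed to remove the anisotropy by learning a preconditioner during the run. They proved ergodicity and a law of large numbers, and observed large gains in experiments. Their theorems are asymptotic and do not say how long the learning phase lasts. Their update is a running empirical covariance, as in [12], which is one choice among many. We ask how short the learning phase can be made by *any* rule based on the trajectory.

We answer this for centred Gaussian targets whose covariance has eigenvalues in $[1,\kappa]$. For large $d$, the optimal worst-case number of events needed to reach condition number $2$ is as follows.

| Sampler | Initial position | Range of $\kappa$ | Events |
|---|---|---|---|
| ZZS | mode, or drawn from the target | $\kappa\ge4$ | $\Theta(d^2\log\kappa)$ |
| ZZS | distance $\kappa^\alpha$, with $\alpha\ge19$ fixed | $\kappa\ge d$ | $\Theta(d^2)$ |
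| BPS | mode | $\kappa\ge Cd^2$ | between $d-C\sqrt d$ and $d$ |

The lower bounds cover the schemes of [2] with any weights, adaptation times and refreshment rates. The upper bounds use pilot phases that steer the velocity, and we do not claim that the empirical covariance attains them.

The main difficulty is that event times are real numbers, so counting the possible outcomes proves nothing. The second row of the table shows that a switch really can carry order $\log\kappa$ bits. We prove that, from a good start, it carries only a bounded amount. Two facts are responsible. The likelihood of a trajectory is log-concave in the precision matrix, whatever the rule. Moreover, the signed rates add up to the time derivative of the potential, so information from the *absence* of switches must be paid for in potential energy.

The closest work on the cost of adaptation is by Hird, Maire and Negrea [13], who give upper bounds for kernels that contract in Wasserstein distance. Brown and Rosenthal [8] prove lower bounds over all adaptation strategies, but these come from the tails of the target and concern subgeometric rates. Oracle lower bounds are known for Gaussian sampling [10, 23] and for rounding convex bodies [16]. No exact derivative oracle can give our first row, since $d(d+1)/2$ directional derivatives determine a Gaussian for every $\kappa$. We know of no earlier lower bound on the cost of learning a PDMC preconditioner.

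Several ingredients are borrowed. Concavity of point process log-likelihoods is exploited in [20]. Our use of Hölder's inequality follows the strong converse method of Arimoto [1], based on Sibson's information [21]. Whitening by a constant factor per round appears, for instance, in [14]. The use of Wishart Schur complements against matrix-vector queries is from [7].

Section 2 describes the schemes and Section 3 states the results, which are proved in Section 4. Section 5 discusses their scope. Appendix A contains two short auxiliary proofs.

## 2. The adaptive schemes

Throughout, $d\ge3$ and $\kappa\ge2$. The letters $c,C$ denote positive universal constants, which may change between lines and which we have not optimised. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For positive definite $B$, let $\operatorname{cond}(B)=\|B\|\,\|B^{-1}\|$.

### 2.1. The preconditioned ZZS and BPS

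The target is $\pi_A=\mathcal N(0,A^{-1})$, with potential $U_A(x)=\frac12\langle x,Ax\rangle$. The unknown precision matrix belongs to
$$\mathcal A_\kappa=\{A=A^T:\ \kappa^{-1}I\preceq A\preceq I\}.$$

We recall the processes of [2, Section 2.2]. Given a matrix $M$ with columns $M_i$, both move with velocity $M\theta$. In the ZZS, $\theta\in\{-1,+1\}^d$, and $\theta_i$ changes sign at rate $(\theta_i\langle M_i,Ax\rangle)_+$. We call such an event a *switch*. In the BPS, $\theta\in\mathbb R^d$ undergoes a *reflection* in the hyperplane orthogonal to $M^TAx$ at rate $\langle M\theta,Ax\rangle_+$. Both may also have *refreshments*, meaning excess sign changes for the ZZS and fresh draws of $\theta$ for the BPS.

In the coordinates $M^{-1}x$ the precision matrix is $M^TAM$, and we judge $M$ by the condition number of this matrix. The next proposition justifies the choice. It is a speed limit of the kind used in [11], and is proved in Appendix A.

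**Proposition 2.1.** *Consider a stationary ZZS with target $\pi_A$ and a fixed invertible preconditioner $M$. There is a nonzero linear function $f$ such that, for every $t$,*
$$\operatorname{Corr}(f(X_0),f(X_t))\ge1-\frac{4n_t^2}{\operatorname{cond}(M^TAM)},$$
*where $n_t$ is the expected number of switches up to time $t$.*

### 2.2. General adaptation rules

A scheme may change $M$ and overwrite $\theta$ at any time, and may use singular matrices along the way. Its decisions may depend on $d$, $\kappa$, the past trajectory and an independent random seed. Refreshments at rates chosen from this information are a special case of overwriting, and we do not charge for them.

To formalise this, put $u_t^i=\theta_i(t-)M_i(t)$, $i=1,\dots,d$, for the ZZS. For the BPS there is a single vector $u_t^1=M(t)\theta(t-)$. In both cases
$$X_t=x_0+\int_0^t\sum_iu_s^i\,ds,\qquad \ell_t^i(A):=\langle u_t^i,AX_t\rangle, \tag{1}$$
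and clock $i$ rings at rate $\ell_t^i(A)_+$.

A *history* of length $k$ is a list $h=(t_1,i_1,\dots,t_k,i_k)$ of ring times and clocks, with $0=t_0<t_1<\dots<t_k$. Let $\mathcal H_k$ be the set of these histories, and let $dh$ be Lebesgue measure in the times and counting measure in the indices. A *scheme* is a measurable map which, given the seed, $x_0$ and $h\in\mathcal H_k$, returns:

1. functions $t\mapsto u_t^i$ on $(t_k,\infty)$, bounded on bounded intervals, to be used until the next ring;
2. a time in $[t_k,\infty]$ at which to stop if no further clock has rung;
3. an invertible matrix $\hat M(h)$, which is the output in that case.

For the BPS the map may also depend on the unit normals $AX_{t_j}/|AX_{t_j}|$, $j\le k$, since these are what the reflected velocities reveal.

Let $N$ be the number of rings before stopping, with $N=\infty$ if the scheme never stops. We write $\mathbb P_A$ for the law of a run with target $\pi_A$. For a given sampler and initial condition, the *cost of adaptation* is the least $n$ for which some scheme satisfies
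$$\mathbb P_A\big(N\le n,\ \operatorname{cond}(\hat M^TA\hat M)\le2\big)\ge\tfrac23\qquad\text{for all }A\in\mathcal A_\kappa .$$

Algorithm 1 of [2], stopped at any stopping time, is a scheme in this sense. A rule that reads the gradient values computed during Poisson thinning is not.

### 2.3. A scheme based on counting switches

Let $d'$ be the power of two in $[d,2d)$. Let $H\in\{-1,+1\}^{d\times d'}$ consist of $d$ rows of a Hadamard matrix, so that $HH^T=d'I$. For symmetric $B$, let $B_+$ be obtained by replacing its negative eigenvalues with zero. Set $\delta=10^{-4}$, and let $r\ge1$ be a universal constant, fixed in Section 4.2.

**Algorithm 1.**

1. Move to the origin, using $u^1=-x_0$ and $u^2=\dots=u^d=0$ for unit time. Set $M=I$.
2. Repeat the following round $K=1+\lceil\log_{50}\sqrt\kappa\rceil$ times.
   - For each column $H_j$, run the ZZS for time $\sqrt{2r}$ with $\theta=H_j$, and then for the same time with $\theta=-H_j$. Undo every switch immediately.
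   - Let $N_{ij}^+$ and $N_{ij}^-$ count the rings of clock $i$ on the two legs. Set $Y_{ij}=H_{ij}(N_{ij}^+-N_{ij}^-)/r$.
   - Set $\hat B=(YH^T+HY^T)/(2d')$ and replace $M$ by $M(\hat B_++\delta I)^{-1/2}$.
3. Output $\hat M=M$.

## 3. Theoretical results

### 3.1. A lower bound for every adaptive ZZS

Let $\mu$ be the probability measure on $\mathcal A_\kappa$ with Lebesgue density proportional to $(\det A)^{-(d+1)/2}$. Our main result is the following.

**Theorem 3.1.** *For any Zig-Zag scheme and any integer $n\ge1$, let*
$$\bar P=\int\mathbb P_A\big(N\le n,\ \operatorname{cond}(\hat M^TA\hat M)\le\sqrt\kappa\big)\,\mu(dA).$$

*(a) If the process starts at a fixed point $x_0$, then*
$$\bar P\le C^n\Big(1+\frac{|x_0|^2}{n}\Big)^n\kappa^{-cd^2}.$$

*(b) If it starts at $X_0\sim\pi_A$, then $\bar P\le C^n\kappa^{\,d-cd^2}$.*

*Remark.* Suppose that $d$ is large, that the start is at the mode or in stationarity, and that $n$ is a small multiple of $d^2\log\kappa$. Then the condition number remains above $\sqrt\kappa$, except with average probability $\kappa^{-\Omega(d^2)}$. By Proposition 2.1, the resulting sampler still needs at least order $\kappa^{1/4}$ switches to decorrelate.

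*Remark.* The theorem also limits Monte Carlo estimation of second moments. If an estimate $\hat\Sigma$ satisfies $\kappa^{-1/4}A^{-1}\preceq\hat\Sigma\preceq\kappa^{1/4}A^{-1}$, then $\hat M=\hat\Sigma^{1/2}$ achieves condition number at most $\sqrt\kappa$.

### 3.2. Matching upper bounds for the ZZS

**Theorem 3.2.** *For every $A\in\mathcal A_\kappa$ and every initial position, Algorithm 1 satisfies $\mathbb E_AN\le Cd^2\log\kappa$ and*
$$\mathbb P_A\big(\operatorname{cond}(\hat M^TA\hat M)\le2\big)\ge\tfrac9{10}.$$

The dependence on $x_0$ in Theorem 3.1(a) cannot be removed, because a distant start makes learning cheaper.

**Theorem 3.3.** *If $|x_0|\ge C\kappa^{12}d^6$, there is a Zig-Zag scheme such that, for every $A\in\mathcal A_\kappa$, we have $N\le d(d+1)$ almost surely and $\operatorname{cond}(\hat M^TA\hat M)\le2$ with probability at least $9/10$.*

### 3.3. The adaptive BPS and a comparison

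**Theorem 3.4.** *(a) There is a BPS scheme which, for every $A\in\mathcal A_\kappa$ and every initial position, almost surely stops after $d$ reflections with $\operatorname{cond}(\hat M^TA\hat M)=1$.*

*(b) If $\kappa\ge Cd^2$, the cost of adaptation for the BPS started at a fixed point $x_0$ is at least $d-C\sqrt{d\log(2+|x_0|)}$.*

The table in the introduction now follows by combining these theorems.

**Corollary 3.5.** *Fix $\alpha\ge19$. For all sufficiently large $d$, the cost of adaptation is:*

1. *between $cd^2\log\kappa$ and $Cd^2\log\kappa$ for the ZZS started at $0$ or from $\pi_A$, if $\kappa\ge4$;*
2. *between $cd^2/\alpha$ and $d(d+1)$ for the ZZS with $|x_0|=\kappa^\alpha$, if $\kappa\ge d$;*
3. *between $d-C\sqrt d$ and $d$ for the BPS started at $0$, if $\kappa\ge Cd^2$.*

*Proof.* Since $2\le\sqrt\kappa$, a successful Zig-Zag scheme has $\bar P\ge2/3$. Taking logarithms in Theorem 3.1 gives the lower bounds in 1 and 2. The upper bound in 1 follows from Theorem 3.2 and Markov's inequality. That in 2 follows from Theorem 3.3, as $\kappa^{19}\ge C\kappa^{12}d^6$ when $\kappa\ge d\ge C$. Part 3 is Theorem 3.4. ∎

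## 4. Proofs of the main theorems

### 4.1. Proof of Theorem 3.1

We first dominate the likelihood by a log-concave weight. We then show that each ring multiplies the total $L^p$ mass of this weight by a bounded factor, and finally that each preconditioner suits only a small set of targets. The seed and $x_0$ are held fixed, and all bounds are uniform in the seed.

#### 4.1.1. The likelihood of a history

Fix $\beta\in(0,1/2]$. For $h\in\mathcal H_k$, run the scheme with rings forced as in $h$, ignoring its stopping times. Define
$$V_t(A)=\int_0^t\sum_i|\ell_s^i(A)|\,ds,\qquad w_h(A)=e^{-\beta V_{t_k}(A)}\prod_{j=1}^k\ell_{t_j}^{i_j}(A)_+ .$$
The empty history has weight $1$.

**Lemma 4.1.** *For either sampler, any positive definite $A$ and any measurable set $E$ of matrices,*
$$\mathbb P_A(N=k,\ \hat M\in E)\le e^{\beta U_A(x_0)}\int_{\mathcal H_k}w_h(A)\,\mathbf 1\{\hat M(h)\in E\}\,dh .$$

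*Proof.* Let $\Lambda_t=\int_0^t\sum_i\ell_s^i(A)_+\,ds$. If the stopping times are ignored, the first $k$ rings have sub-probability density
$$e^{-\Lambda_{t_k}}\prod_{j=1}^k\ell_{t_j}^{i_j}(A)_+ .$$
The event in question implies that these rings occur and that $\hat M(h)\in E$. It remains to bound $\Lambda_{t_k}$ from below.

By (1), $\sum_i\ell_t^i(A)=\frac{d}{dt}U_A(X_t)$ for almost every $t$. Since $2y_+=|y|+y$,
$$2\Lambda_t=V_t(A)+U_A(X_t)-U_A(x_0)\ge V_t(A)-U_A(x_0).$$
As $\Lambda_t\ge0$ and $2\beta\le1$, we obtain $\Lambda_t\ge2\beta\Lambda_t\ge\beta V_t(A)-\beta U_A(x_0)$. ∎

#### 4.1.2. The information carried by one ring

We call a probability measure log-concave if it has a log-concave density on some affine subspace. For such a measure $\nu$, any linear form $\ell$ and any $p\ge1$,
$$\|\ell_+\|_{L^p(\nu)}\le12p\int|\ell|\,d\nu . \tag{2}$$
This is a form of Borell's lemma [5], and a proof is given in Appendix A.

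For the ZZS the path is determined by the history, so the coefficients of the linear forms $\ell_t^i$ do not depend on $A$. Hence $V_t$ is convex and $w_h$ is log-concave. We state the next lemma in a form that also serves for the BPS.

**Lemma 4.2.** *Let $\nu$ be a log-concave probability measure on symmetric matrices, let $p\ge1$, and let $h\in\mathcal H_k$. Suppose that the linear forms $\ell_t^i$, along $h$ and its continuation without further rings, are the same for $\nu$-almost every $A$. Then*
$$\sum_i\int_{t_k}^\infty\|w_{(h,t,i)}\|_{L^p(\nu)}\,dt\le\frac{12p}{\beta}\,\|w_h\|_{L^p(\nu)} .$$

*Proof.* The norms are finite, since the weights grow at most polynomially in $A$ and $\nu$ has all moments. If $\|w_h\|_{L^p(\nu)}=0$, both sides vanish. Otherwise, for $t\ge t_k$ put
$$g_t=w_he^{-\beta(V_t-V_{t_k})},\qquad Z(t)=\|g_t\|_{L^p(\nu)}>0,\qquad d\nu_t=Z(t)^{-p}g_t^p\,d\nu .$$
The function $g_t$ is a product of positive parts of linear forms and the exponential of a concave function. Thus $\nu_t$ is a log-concave probability measure.

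By Fubini's theorem $Z^p$ is locally absolutely continuous, with derivative $-p\beta Z^p\sum_i\int|\ell_t^i|\,d\nu_t$. Hence, for almost every $t$,
$$Z'(t)=-\beta Z(t)\sum_i\int|\ell_t^i|\,d\nu_t .$$
Since $w_{(h,t,i)}=g_t\,(\ell_t^i)_+$, inequality (2) gives
$$\sum_i\|w_{(h,t,i)}\|_{L^p(\nu)}=Z(t)\sum_i\|(\ell_t^i)_+\|_{L^p(\nu_t)}\le-\frac{12p}{\beta}Z'(t).$$
Integrate over $t\ge t_k$ and use $Z(t_k)=\|w_h\|_{L^p(\nu)}$. ∎

#### 4.1.3. The targets served by one preconditioner

For invertible $M$, let $S_M=\{A\in\mathcal A_\kappa:\operatorname{cond}(M^TAM)\le\sqrt\kappa\}$.

**Lemma 4.3.** *There is a universal $c_0\in(0,1)$ such that $\mu(S_M)\le\kappa^{-c_0d^2}$ for every invertible $M$.*

*Proof.* The measure $\rho(dA)=(\det A)^{-(d+1)/2}dA$ on positive definite matrices is invariant under $A\mapsto M^TAM$, because this map has Jacobian $|\det M|^{d+1}$. Lebesgue measure on symmetric matrices induces on the eigenvalues a density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$. Both facts can be found in [19, Chapters 2 and 3]. In the variables $s_i=\log\lambda_i$, the measure $\rho$ therefore has density proportional to
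$$J(s)=\prod_{i<j}2\sinh\frac{|s_i-s_j|}{2}.$$
This function is invariant under a common shift of the $s_i$. Put $L=\log\kappa$ and $v(L)=\int_{[0,L]^d}J$.

If $A\in S_M$, the largest eigenvalue of $M^TAM$ lies in $[\|M\|^2/\kappa,\|M\|^2]$. So the logarithms of its eigenvalues lie in an interval of length $3L/2$ depending only on $M$ and $\kappa$, and they differ from each other by at most $L/2$. Call this set of vectors $D$. Invariance gives
$$\mu(S_M)\le\frac1{v(L)}\int_DJ .$$

*Large $L$.* Let $q=\lfloor d^2/4\rfloor\ge2d^2/9$. On $D$ we have $\sum_{i<j}|s_i-s_j|\le qL/2$, since a convex function on a cube is maximised at a vertex. As $2\sinh(x/2)\le e^{x/2}$, this gives
$$\int_DJ\le(2L)^de^{qL/4}.$$

For $L\ge3$, restrict $v(L)$ to the unit box on which the first $\lfloor d/2\rfloor$ coordinates lie in $[0,1]$ and the others in $[L-1,L]$. Each of the $q$ mixed pairs contributes a factor of at least $e^{L/2-1}(1-e^{-1})\ge e^{L/2-3/2}$. Every other pair contributes at least $|s_i-s_j|$, whose logarithm has mean $-3/2$ on the box. Jensen's inequality gives $v(L)\ge e^{qL/2-d^2}$. Hence, for $L$ above a universal $L_0\ge3$,
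$$\mu(S_M)\le\exp\big(d^2(1+\log(2L)-L/18)\big)\le e^{-d^2L/20}.$$

*Bounded $L$.* The set $D$ is covered by four diagonal shifts of $[0,3L/4]^d$. Since $\sinh(3x/4)\le\frac34\sinh x$ for $x\ge0$, a change of scale gives
$$\mu(S_M)\le\frac{4v(3L/4)}{v(L)}\le4(3/4)^{d(d+1)/2}\le e^{-d^2/30}.$$
The two estimates prove the lemma with $c_0=1/(30L_0)$. ∎

#### 4.1.4. Finalising the proof of Theorem 3.1

The measure $\mu$ is not log-concave, so we compare it with the uniform probability measure $\nu$ on the convex set $\mathcal A_\kappa$. A large exponent $p$ makes the comparison cheap.

Since $\kappa^{-d}\le\det A\le1$, we have $d\mu/d\nu\le\kappa^{d^2}$. Take $p=4/c_0$. Hölder's inequality and Lemma 4.3 give
$$\int_{S_{\hat M(h)}}w_h\,d\mu\le\kappa^{d^2/p}\,\|w_h\|_{L^p(\nu)}\,\kappa^{-c_0d^2(1-1/p)}\le\kappa^{-c_0d^2/2}\|w_h\|_{L^p(\nu)} .$$
By Lemma 4.2 and induction, $\int_{\mathcal H_k}\|w_h\|_{L^p(\nu)}\,dh\le(12p/\beta)^k$. We apply Lemma 4.1 and sum over $k\le n$, using $\sum_{k\le n}a^k\le(1+a)^n$. For every fixed $x_0$, this yields
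$$\int e^{-\beta U_A(x_0)}\,\mathbb P_A(N\le n,\ A\in S_{\hat M})\,\mu(dA)\le\Big(1+\frac{12p}{\beta}\Big)^n\kappa^{-c_0d^2/2}. \tag{3}$$

For (a), choose $\beta=n/(2n+|x_0|^2)$. Then $\beta U_A(x_0)\le n/2$ and $1/\beta=2+|x_0|^2/n$, which gives the claim.

For (b), choose $\beta=1/2$. Uniformly in $A\in\mathcal A_\kappa$, the density of $\pi_A$ satisfies
$$\pi_A(x_0)\le(2\pi)^{-d/2}e^{-|x_0|^2/(4\kappa)}\,e^{-U_A(x_0)/2}.$$
Multiply (3) by $(2\pi)^{-d/2}e^{-|x_0|^2/(4\kappa)}$ and integrate over $x_0$. This factor has integral $(2\kappa)^{d/2}\le\kappa^d$. ∎

### 4.2. Proof of Theorem 3.2

Step 1 causes no switch, since $\langle-x_0,A(1-t)x_0\rangle\le0$ for $t\le1$. Every later pair of legs begins and ends at the origin.

#### 4.2.1. The error in one round

We use Latała's inequality [15, Theorem 2]. If a random matrix $\Xi$ has independent centred entries, then
$$\mathbb E\|\Xi\|\le C\Big[\max_i\Big(\sum_j\mathbb E\Xi_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\Xi_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb E\Xi_{ij}^4\Big)^{1/4}\Big].$$

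**Lemma 4.4.** *Condition on the past at the start of a round, and put $B=M^TAM$ and $b=\max(1,\|B\|)$. The round has at most $2rbd^2$ switches in expectation. Moreover $\mathbb E\|\hat B-B\|\le C_1\sqrt{b/r}$ for a universal $C_1\ge1$.*

*Proof.* At the point $tMH_j$, clock $i$ has rate $t\,(H_{ij}(BH)_{ij})_+$ on the outward leg and $t\,(-H_{ij}(BH)_{ij})_+$ on the return leg. The path is deterministic and $\int_0^{\sqrt{2r}}t\,dt=r$. Hence the $rY_{ij}$ are, up to fixed signs, independent Poisson variables with means $\lambda_{ij}=r|(BH)_{ij}|$, and $\mathbb EY=BH$.

Every row and column of $BH$ has Euclidean norm at most $b\sqrt{d'}$. So all row and column sums of $(\lambda_{ij})$ are at most $rbd'$, and $\sum_{i,j}\lambda_{ij}^2\le r^2b^2dd'$. In particular, the expected number of switches is $\sum_{i,j}\lambda_{ij}\le rbdd'\le 2rbd^2$.

The entries of $\Xi=r(Y-BH)$ have second moments $\lambda_{ij}$ and fourth moments $\lambda_{ij}+3\lambda_{ij}^2$. As $rb\ge1$, the fourth moments sum to at most $4(rbd')^2$. Latała's inequality gives $\mathbb E\|\Xi\|\le C_1\sqrt{rbd'}$. Finally, $\hat B-B$ is the symmetric part of $\Xi H^T/(rd')$, so $\|\hat B-B\|\le\|\Xi\|/(r\sqrt{d'})$. ∎

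#### 4.2.2. Finalising the proof of Theorem 3.2

A union bound over the rounds would lose a factor, so we use a drift condition instead. Fix $r=C_1^2\delta^{-4}$. In a given round, write
$$\varepsilon=\|\hat B-B\|,\qquad P=\hat B_++\delta I,\qquad a=\max(1,\|B^{-1}\|),\qquad W=\sqrt{ab}.$$
Then $\mathbb E\varepsilon\le\delta^2\sqrt b$ and $W\ge\max(1,\sqrt{\operatorname{cond}B})$. Let $a^*,b^*,W^*$ be the corresponding quantities for the next matrix, $P^{-1/2}BP^{-1/2}$.

Since $\hat B\succeq-\varepsilon I$, we have $\hat B\preceq\hat B_+\preceq\hat B+\varepsilon I$. It follows that
$$B\preceq\hat B_++\varepsilon I\preceq(1+\varepsilon/\delta)P,\qquad P\preceq B+(\delta+2\varepsilon)I .$$
Thus $b^*\le1+\varepsilon/\delta$ and $a^*\le1+(\delta+2\varepsilon)a$, so that
$$W^*\le1+\varepsilon/\delta+\sqrt{\delta a}\,(1+2\varepsilon/\delta).$$
Taking conditional expectations,
$$\mathbb EW^*\le1+(\delta+\delta^{1/2}+2\delta^{3/2})W\le1+W/50,\qquad\mathbb Eb^*\le1+\delta b .$$

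Initially $W\le\sqrt\kappa$. After $K$ rounds we therefore have $\mathbb E(W-1)\le1/49+1/50$. Markov's inequality for the nonnegative variable $W-1$ gives $\mathbb P_A(W>\sqrt2)<1/10$.

Initially $b=1$, so $\mathbb Eb\le2$ in every round. By Lemma 4.4, $\mathbb E_AN\le4rd^2K\le Cd^2\log\kappa$. ∎

### 4.3. Proof of Theorem 3.3

Far from the mode, a rate becomes very large just after it becomes positive. One switch therefore locates a zero of a directional derivative accurately. Let $e_1,\dots,e_d$ be the standard basis and set
$$\eta=\frac1{32\kappa d},\qquad\varepsilon=\frac1{7000\kappa^4d^2},\qquad\Delta=\frac{200d^2\kappa^2}{\varepsilon}.$$
Choose the constant in the theorem so that $R:=|x_0|\ge70\kappa^2\Delta/\varepsilon$. Put
$$z_0=x_0/R,\qquad z_k=\Big(1-\frac k{2d}\Big)z_0+\eta e_k\quad(1\le k\le d).$$
Define $q_k(A)=\langle z_k,Az_k\rangle$ and $a_{kj}(A)=(Az_k)_j/q_k(A)$. We have $|z_k|\le1$. On $\mathcal A_\kappa$ we also have $1/(5\kappa)\le q_k\le1$ and $|a_{kj}|\le5\kappa$.

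*The scheme.* Only $u^1$ is nonzero. At stage $k=0,\dots,d$, perform one sweep for each $j=1,\dots,d$. In a sweep, $s$ decreases through the multiples of $\varepsilon$ in $[-6\kappa,6\kappa]$, and each velocity $u^1=e_j-sz_k$ is used for unit time. The sweep ends at its first switch, and the current value of $s$ is recorded as $s_{kj}$. Between stages $k-1$ and $k$, move in a straight line by $R(z_k-z_{k-1})$.

At the end, let $A'$ be the matrix of least Frobenius norm in the compact convex set
$$\{A'\in\mathcal A_\kappa:\ |a_{kj}(A')-s_{kj}|\le2\varepsilon\text{ for all }k,j\}.$$
Output $\hat M=(A')^{-1/2}$. If some sweep had no switch or the set is empty, output $I$.

*The number of switches.* The total distance covered during the sweeps is at most $d(d+1)\cdot(13\kappa/\varepsilon)\cdot7\kappa\le\Delta$.

Between stages, the velocity is a positive multiple of $-z_0+y$, where $|y|\le4d\eta=1/(8\kappa)$. The position is $R(\tau z_0+y')$, where $\tau\in[1/2,1]$ and $|y'|\le\eta+\Delta/R\le1/(16\kappa)$. No switch occurs there, because
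$$\langle-z_0+y,\,A(\tau z_0+y')\rangle\le-\frac{7\tau}{8\kappa}+\frac{2}{16\kappa}<0 .$$
Hence $N\le d(d+1)$.

*The accuracy of a sweep.* During a sweep, $\ell_t^1(A)$ differs from $Rq_k(a_{kj}-s)$ by at most $7\kappa\Delta$, while $Rq_k\varepsilon\ge14\kappa\Delta$. So the rate vanishes when $s\ge a_{kj}+\varepsilon$, and it is at least $7\kappa\Delta$ when $s\le a_{kj}-\varepsilon$. With probability at least $1-d(d+1)e^{-7\kappa\Delta}\ge9/10$, every sweep therefore gives $|s_{kj}-a_{kj}(A)|\le2\varepsilon$. We work on this event, on which $A'$ exists.

*Recovery.* Let $c_k=q_k(A')/q_k(A)\ge1/\kappa$ and $\varepsilon'=4\varepsilon\sqrt d$. Then $|A'z_k-c_kAz_k|\le\varepsilon'$ for all $k$. Symmetry of $A$ and $A'$ gives
$$|c_k-c_0|\,\langle z_0,Az_k\rangle\le2\varepsilon' .$$
Since $\langle z_0,Az_k\rangle\ge1/(4\kappa)$, we obtain $|c_k-c_0|\le8\kappa\varepsilon'$, and so $|(A'-c_0A)z_k|\le9\kappa\varepsilon'$. Expressing $e_k$ through $z_k$ and $z_0$ yields
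$$\|A'-c_0A\|\le\frac{18\kappa\varepsilon'\sqrt d}{\eta}=2304\,\kappa^2d^2\varepsilon\le\frac1{3\kappa^2}.$$
As $c_0A\succeq\kappa^{-2}I$, this means $\frac23c_0A\preceq A'\preceq\frac43c_0A$. Hence $\operatorname{cond}(\hat M^TA\hat M)\le2$. ∎

### 4.4. Proof of Theorem 3.4

#### 4.4.1. The upper bound

Take $M=I$. Draw a fresh standard Gaussian velocity at time zero and immediately after each reflection. Let $x_k$ be the position of the $k$-th reflection. The change of velocity at that reflection reveals $n_k=Ax_k/|Ax_k|$.

Along each ray the rate eventually grows linearly, so the next reflection time is finite and has a density. The ray almost surely meets any prescribed hyperplane in at most one point. Thus, given the past, $x_k$ almost surely avoids that hyperplane. It follows that almost surely $x_1,\dots,x_d$ form a basis and $\langle x_1,Ax_k\rangle\ne0$ for all $k$.

Write $Ax_k=\gamma_kn_k$. Symmetry gives $\gamma_k\langle x_1,n_k\rangle=\gamma_1\langle n_1,x_k\rangle$, which determines every ratio $\gamma_k/\gamma_1$. So $A/\gamma_1$ is known on a basis, and we output $(A/\gamma_1)^{-1/2}$. This proves (a).

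#### 4.4.2. Conditioning a Wishart matrix

Let $G$ be a $(d+1)\times d$ matrix of independent standard Gaussians. Let $\nu$ be the law of $A=G^TG/(C_2d)$. Its density is proportional to $\exp(-C_2d\operatorname{tr}A/2)$ on the positive definite cone [19, Chapter 3], so $\nu$ is log-concave.

Since $\mathbb E\|G\|^2\le Cd$, we can fix a universal $C_2$ with $\nu(\|A\|>1)\le0.01$. Translating the cone shows that $\nu(A\succeq\kappa^{-1}I)=\exp(-C_2d^2/(2\kappa))$. Hence $\nu(\mathcal A_\kappa)\ge0.98$ whenever $\kappa\ge50C_2d^2$.

Fix the seed and a history $h\in\mathcal H_k$. With the rings forced as in $h$, the positions $x_j=X_{t_j}$ and the vectors $y_j=Ax_j$ are functions of $A$. Let $\mathcal G_h$ be the $\sigma$-field generated by $y_1,\dots,y_k$, and let $\nu_h$ be the conditional law of $A$ given $\mathcal G_h$.

Each $x_j$ is a function of $y_1,\dots,y_{j-1}$. Conditioning successively, $\nu_h$ is therefore obtained by restricting the density of $\nu$ to the affine space $\{A':A'x_j=y_j,\ j\le k\}$. In particular, it is log-concave.

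**Lemma 4.5.** *If $k\le n<d$, then almost surely*
$$\nu_h\big(\operatorname{cond}(\hat M(h)^TA\hat M(h))\le2\big)\le2^{\,1-(d-n)^2/2}.$$

*Proof.* Let $F$ be the span of $x_1,\dots,x_k$, and let $m=d-\dim F\ge d-n$. Define the Schur complement $T$ on $F^\perp$ by
$$\langle v,Tv\rangle=\min_{f\in F}\langle v+f,A(v+f)\rangle .$$
Under $\nu_h$, only the diagonal block of $A$ on $F^\perp$ is random, and it differs from $T$ by a fixed matrix. Moreover $A\succ0$ if and only if $T\succ0$. So $T$ has density proportional to $\exp(-C_2d\operatorname{tr}T/2)$ on the positive definite $m\times m$ matrices. Consequently $T/\operatorname{tr}T$ is uniform on the set $\mathcal T$ of positive semidefinite matrices of trace one, which has dimension $m(m+1)/2-1$.

The matrix $\hat M(h)$ is $\mathcal G_h$-measurable. Let $Q$ be the Schur complement of $(\hat M(h)\hat M(h)^T)^{-1}$. Schur complements are monotone and homogeneous, so the event in the lemma implies $\gamma Q\preceq T\preceq2\gamma Q$ for some $\gamma>0$. Hence
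$$\frac{T}{\operatorname{tr}T}\succeq\frac{Q}{2\operatorname{tr}Q}.$$
The elements of $\mathcal T$ with this property form a translate of $\frac12\mathcal T$, whose relative volume is $2^{1-m(m+1)/2}$. ∎

#### 4.4.3. Finalising the proof of Theorem 3.4

The forms $\ell_t^1$ along $h$ and its continuation are $\mathcal G_h$-measurable, so Lemma 4.2 applies to $\nu_h$. If $h'$ extends $h$ by one ring, then $\mathcal G_h\subset\mathcal G_{h'}$, and conditional Jensen's inequality gives
$$\mathbb E_\nu\|w_{h'}\|_{L^2(\nu_{h'})}\le\mathbb E_\nu\|w_{h'}\|_{L^2(\nu_h)} .$$
By induction, $\int_{\mathcal H_k}\mathbb E_\nu\|w_h\|_{L^2(\nu_h)}\,dh\le(24/\beta)^k$.

Let $n<d$. Combining Lemma 4.1, the conditional Cauchy–Schwarz inequality and Lemma 4.5, we get
$$\int_{\mathcal A_\kappa}\mathbb P_A\big(N\le n,\ \operatorname{cond}(\hat M^TA\hat M)\le2\big)\,\nu(dA)\le e^{\beta|x_0|^2/2}\Big(1+\frac{24}\beta\Big)^n2^{\,1/2-(d-n)^2/4}.$$
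With $\beta=d/(2d+|x_0|^2)$, the right side is at most $(2+|x_0|)^{Cd}\,2^{-(d-n)^2/4}$. For a successful scheme the left side is at least $0.98\cdot\frac23$. Hence $(d-n)^2\le Cd\log(2+|x_0|)$, which proves (b). ∎

## 5. Discussion

For large $d$ and $\kappa\ge4$, no change to the estimator, the adaptation schedule or the refreshment rule in [2] can bring the worst-case learning phase of the ZZS below order $d^2\log\kappa$, if it starts at the mode or in stationarity. This also holds for any class of targets containing our Gaussians. The BPS escapes the bound because a reflection reveals the direction of the gradient. Even if a reflection is charged $d$ times as much as a switch, the two optimal costs differ by a factor of at least order $\log\kappa$.

To beat the bound from such a start, a Zig-Zag implementation must use more than its trajectory. The derivative values already computed for thinning are the natural source, in the spirit of the gradient-based preconditioners of [13, 22].

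Two questions remain open. Our optimal Zig-Zag schemes override the velocity, and we do not know whether order $d^2\log\kappa$ is attained by an empirical covariance rule with unmodified dynamics. Also, Theorem 3.1 concerns learning a preconditioner or estimating second moments. It does not determine the number of switches needed for a single approximate draw from the target.

## Appendix A. Omitted proofs

*Proof of Proposition 2.1.* Let $B=M^TAM$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. In stationarity $\langle M_i,AX_t\rangle\sim\mathcal N(0,B_{ii})$, independently of the uniformly distributed $\theta(t)$. Hence
$$n_t=\frac{t}{\sqrt{2\pi}}\sum_i\sqrt{B_{ii}}\ge t\sqrt{\frac{\lambda_{\max}}{2\pi}} .$$
Let $v$ be a unit eigenvector for $\lambda_{\min}$. The function $f(x)=\sqrt{\lambda_{\min}}\langle v,M^{-1}x\rangle$ has unit variance. Its increment $\sqrt{\lambda_{\min}}\int_0^t\langle v,\theta(s)\rangle\,ds$ has $L^2$ norm at most $t\sqrt{\lambda_{\min}}$. The correlation is therefore at least
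$$1-\frac{t^2\lambda_{\min}}2\ge1-\frac{4n_t^2}{\operatorname{cond}B}. \qquad ∎$$

*Proof of (2).* Let $m=\int|\ell|\,d\nu$, which we may assume is positive. The function $\phi(t)=\nu(\ell\ge t)$ is log-concave by the Prékopa–Leindler inequality. Markov's inequality gives $\phi(-4m)\ge3/4$ and $\phi(4m)\le1/4$. For $t\ge4m$, concavity of $\log\phi$ then yields
$$\phi(t)\le3^{-(t-4m)/(8m)}\le e^{-(t-4m)/(8m)}.$$
So $\ell_+$ is stochastically dominated by $4m+8m\xi$, with $\xi$ standard exponential. Since $\|\xi\|_{L^p}\le p$, the claim follows. ∎
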